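# On the best rate of the modified general fixed point method for linear complementarity problems on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified general fixed point method for the linear complementarity problem contains a free strictly lower triangular matrix $\phi$. We ask how much this matrix can gain when the unknowns may also be reordered. Let the system matrix $A$ be symmetric positive definite and spectrally equivalent to the Laplacian of a connected graph of bounded degree plus a nonnegative diagonal, with $2\le\kappa=\|A^{-1}\|_2\le n^2$. Suppose that subgraphs on $k$ vertices have separators of size $O(k^\nu)$, where $0<\nu\le1$. We construct an ordering and a fixed sparse splitting that need $O(\kappa^{(1+\nu)/4})$ sweeps per digit, uniformly in the right-hand side and the initial vector. For such uniform estimates, $(1+\nu)/4$ is the best exponent on every hereditary class of bounded degree with separator exponent $\nu$ and arbitrarily large connected members. It is $1/4$ for trees and $3/8$ for planar graphs. With $\phi=0$, at least order $\kappa^{1/2}$ sweeps are needed in every ordering.

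**Keywords.** Linear complementarity problem, matrix splitting, fixed point method, graph separator, rate of convergence.

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

Obstacle problems and optimal stopping of random walks lead to (1) with a matrix of Laplacian type. The general theory is in [3].

Large sparse problems are often solved by splitting methods. Write $A=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and strictly upper triangular. The modified general fixed point method (MGFP) of Kumar, Deepmala and Das [11] is

$$s^{(k+1)}=\big(I-\Omega_2^{-1}(D+\phi-U)\Omega_1\big)s_+^{(k)}+\Omega_2^{-1}(L+\phi)\Omega_1s_+^{(k+1)}-\Omega_2^{-1}q, \tag{2}$$

with $z^{(k)}=\Omega_1s_+^{(k)}$ and $s_\pm=\max\{0,\pm s\}$. Here $\Omega_1,\Omega_2$ are positive diagonal matrices and $\phi$ is any strictly lower triangular matrix. The iteration belongs to the family of Mangasarian [15]. For $\phi=0$ it is Fang's general fixed point method (GFP) [6], which is projected SOR with a diagonal relaxation matrix. The choice $\phi=\alpha(L+U^T)$ tested in [11] saves at most three iterations in the reported experiments. This suggests a question: *how much can the best $\phi$ save, and which property of $A$ decides it?*

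The benchmark is the square root of the condition number. For Stieltjes linear systems this is the asymptotic result of Young [19] and Kahan [10], and Varga [18] studied the effect of the ordering. Cryer [4] related the asymptotic rate of projected SOR to the linear theory. Luo and Tseng [14] proved linear convergence of general splittings through error bounds. More recently, Park [16] found the exact one-sweep contraction factor of successive subspace corrections, and Sengar, Kumar and Deepmala [17] added safeguarded extrapolation to projected SOR. For linear model problems a fourth root can be reached with backward sweeps and polynomial acceleration [2], but neither is available in (2).

We show that the stationary forward sweep (2) can beat the square root, and that on graphs of bounded degree the gain is governed by separators. Theorem 13 gives the upper bound for matrices equivalent to a Laplacian plus a nonnegative diagonal. Corollary 15 shows that it is sharp up to $\log^2 n$ for slightly shifted Laplacians of every connected graph of bounded degree. Corollary 16 finds the exact exponent for hereditary classes. We know of no published result of this kind. Our lower bounds concern the uniform estimate of Definition 6, not asymptotic spectral radii.

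Section 2 contains definitions and known lemmas. In Section 3 we construct the parameters and prove the upper and lower bounds. Two examples are worked out in Section 4, and Section 5 concludes.

## 2. Preliminaries

We identify symmetric matrices with their quadratic forms. We write $\preceq$ for the semidefinite order and $\|x\|_A^2=x^TAx$. The principal submatrix on an index set $X$ is $A_X$. The Laplacian of a graph $G$ is the form $\mathcal L=\sum_{tu\in E(G)}(x_t-x_u)^2$.

**Definition 1.** For a graph $G$ on $n$ vertices, $\operatorname{sep}(G)$ is the least number of vertices whose deletion leaves components with at most $n/2$ vertices. Let $K\ge1$ and $0\le\nu\le1$. The graph is *$(K,\nu)$-separable* if every induced subgraph on $k$ vertices has $\operatorname{sep}\le Kk^\nu$.

**Lemma 2** ([12], [1]). *Forests are $(1,0)$-separable. Planar graphs, and graphs excluding a fixed minor, are $(K,\frac12)$-separable with $K$ depending only on the class.*

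**Lemma 3** (cf. [13]). *Let $G$ be $(K,\nu)$-separable and $r>0$. Every vertex set $W$ has a subset $X$ with $|X|\le c_\nu Kr^{\nu-1}|W|$ such that the components of $G[W\setminus X]$ have at most $r$ vertices.*

*Proof.* For $\nu=1$ take $X=W$. Otherwise, as long as some component has $k>r$ vertices, delete a separator from it and charge $Kk^{\nu-1}$ to each of its vertices. The sizes $k$ at which a given vertex is charged exceed $r$ and are at least halved each time. Its total charge is therefore at most $Kr^{\nu-1}/(1-2^{\nu-1})$. ∎

**Definition 4.** Let $G$ be connected, with $n\ge2$ vertices and maximum degree at most $d$. A symmetric positive definite matrix $A$ is *of type $(G,\chi)$* if there is a nonnegative diagonal matrix $\Sigma$ with

$$\mathcal L+\Sigma\preceq A\preceq\chi(\mathcal L+\Sigma).$$

We put $\kappa=\max\{2,\|A^{-1}\|_2\}$.

For bounded $d$, $\chi$ and $\Sigma$, the number $\kappa$ is comparable to the condition number. If some entry of $\Sigma$ is at least 1, as under a Dirichlet condition, then $\kappa\le n^2$. Indeed, the Cauchy–Schwarz inequality along a path to that vertex gives $x_t^2\le n\|x\|_A^2$ for all $t$.

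The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on $d$, $\chi$ and $\nu$.

**Lemma 5** (cf. [15]). *Put $M=\Omega_2\Omega_1^{-1}-L-\phi$. Then $z^{(k+1)}$ is the unique solution of*

$$z^{(k+1)}\ge0,\quad w^{(k+1)}:=M(z^{(k+1)}-z^{(k)})+Az^{(k)}+q\ge0,\quad (z^{(k+1)})^Tw^{(k+1)}=0. \tag{3}$$

*Every lower triangular $M$ with positive diagonal arises in this way.*

*Proof.* Multiplying (2) by $\Omega_2$ gives $w^{(k+1)}=\Omega_2s_-^{(k+1)}$. Uniqueness follows by forward substitution. Given $M$, take

$$\Omega_1=I,\qquad\Omega_2=\operatorname{diag}M,\qquad\phi=\Omega_2-L-M. \tag{4}$$

∎

Let $A$ be symmetric positive definite, let $z^*$ solve (1), and put $w^*=Az^*+q$. The amount by which $\frac12z^TAz+q^Tz$ at $z^{(k)}$ exceeds its minimum over $z\ge0$ is

$$F_k=\tfrac12\|z^{(k)}-z^*\|_A^2+(z^{(k)})^Tw^*\ \ge\ \tfrac12\|z^{(k)}-z^*\|_A^2 .$$

**Definition 6.** Fix an ordering of the unknowns and parameters $\Omega_1,\Omega_2,\phi$. Their *sweep number* is the least $N\ge1$ such that

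$$F_k\le4e^{-k/N}F_0\qquad\text{for all }k\ge0,\ q\in\mathbb R^n,\ s^{(0)}\in\mathbb R^n.$$

It is $\infty$ if there is no such $N$. The infimum over all orderings and all parameters is denoted by $N_*(A)$.

Replacing 4 by a larger constant changes only the constants in our results.

**Definition 7.** For linear forms $f,g$ put $(f\wedge g)(y,y')=f(y)g(y')-f(y')g(y)$. Given an ordering and a symmetric matrix $H$, let

$$\operatorname{sk}(H)=\sum_{t\text{ later than }u}H_{tu}\;x_t\wedge x_u .$$

The map $\operatorname{sk}$ is linear and vanishes on diagonal matrices. If $M$ is lower triangular and $M+M^T=H$, then $\operatorname{sk}(H)(y,y')=y^T(M-M^T)y'$.

## 3. Main results

We begin with a convergence criterion. Its proof adds a cross term to the energy, as is done for damped wave equations [9]. The analogy between such equations and SOR is due to Garabedian [7].

**Theorem 8.** *Let $A$ be symmetric positive definite, let $P=M+M^T-A$, and let $\Lambda\ge1$. Suppose that $A\preceq P\preceq\Lambda A$ and that $M-M^T=Y-Y^T$, where*

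$$|y^TYy'|\le\sqrt\Lambda\,\|y\|_A\|y'\|_P\qquad\text{for all }y,y'.$$

*Then the sweep number is at most $5\Lambda$.*

*Proof.* Put $e_k=z^{(k)}-z^*$ and $\delta=e_{k+1}-e_k$. By (3), $\delta^Tw^{(k+1)}\le0$. This gives the usual descent inequality

$$F_{k+1}-F_k=\delta^T(Az^{(k)}+q)+\tfrac12\|\delta\|_A^2\le-\tfrac12\|\delta\|_P^2. \tag{5}$$

Also $e_{k+1}^Tw^{(k+1)}\le0$, and $w^{(k+1)}=(M-A)\delta+Ae_{k+1}+w^*$. Hence

$$e_{k+1}^T(M-A)\delta+F_{k+1}+\tfrac12\|e_{k+1}\|_A^2\le0. \tag{6}$$

Write $M-A=S+Y$, where $S=\frac12(P-A-Y-Y^T)$ is symmetric. Since $|y^TYy|\le\Lambda\|y\|_A^2$, we have $-\Lambda A\preceq S\preceq2\Lambda A$. Moreover,

$$e_{k+1}^TS\delta=\tfrac12e_{k+1}^TSe_{k+1}-\tfrac12e_k^TSe_k+\tfrac12\delta^TS\delta,\qquad \delta^TS\delta\ge-\Lambda\|\delta\|_P^2,$$

$$-e_{k+1}^TY\delta\le\tfrac12\|e_{k+1}\|_A^2+\tfrac\Lambda2\|\delta\|_P^2 .$$

Substituting in (6) and using (5), we obtain

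$$\tfrac12e_{k+1}^TSe_{k+1}-\tfrac12e_k^TSe_k+F_{k+1}\le\Lambda\|\delta\|_P^2\le2\Lambda(F_k-F_{k+1}).$$

Thus $V_k=2\Lambda F_k+\frac12e_k^TSe_k$ satisfies $V_{k+1}+F_{k+1}\le V_k$ and $\Lambda F_k\le V_k\le4\Lambda F_k$. Therefore

$$F_k\le4\left(1+\tfrac1{4\Lambda}\right)^{-k}F_0\le4e^{-k/(5\Lambda)}F_0 .$$

∎

Now let $A$ be of type $(G,\chi)$. Choose a maximal matching $\{u_iv_i:i\in\mathcal I\}$ in $G$, and attach each unmatched vertex to a matched neighbour. This divides $G$ into connected *cells* $i\in\mathcal I$, each with at most $2d$ vertices. Let $G'=(\mathcal I,E')$ be the graph in which two cells are adjacent when an edge of $G$ joins them. It is connected, has at least $n/(2d)$ vertices, and has degree at most $2d^2$.

Define the linear forms

$$\xi_i=x_{u_i}-x_{v_i},\qquad\sigma_i=x_{u_i}+x_{v_i},\qquad\eta_t=2x_t-\sigma_i\quad(t\text{ unmatched, in cell }i),$$

and the quadratic forms

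$$\mathcal D=\sum_{ik\in E'}(\sigma_i-\sigma_k)^2,\qquad\mathcal E=\sum_i\xi_i^2+\sum_t\eta_t^2+\mathcal D .$$

They satisfy

$$\mathcal L\preceq2d^2\mathcal E,\qquad\mathcal E\lesssim\mathcal L. \tag{7}$$

For the first inequality, let $tt'$ be an edge of $G$. Then $2(x_t-x_{t'})$ is a signed sum of at most three of the forms squared in $\mathcal E$, and each form is used at most $2d^2$ times in all. For the second, each form squared in $\mathcal E$ is a sum of at most two differences between vertices at distance at most 7, and the degree is bounded.

**Definition 9.** A *scheme* consists of a rooted forest on $\mathcal I$ (not necessarily a subgraph of $G'$), a partially defined map $p:\mathcal I\to\mathcal I$, and positive integers $h_i$, such that:

1. if $p(k)$ is defined, it is a proper ancestor of $k$, and $h_{p(k)}=h_k+1$;
2. each set $p^{-1}(i)$ has at most three elements, and they are pairwise incomparable in the forest.

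Let $E_0$ be the set of edges of $G'$ with incomparable ends. With $\sigma_{p(k)}=0$ when $p(k)$ is undefined, the *cost* of the scheme is the form

$$\mathcal R=\sum_{k\in\mathcal I}h_k^2(\sigma_k-\sigma_{p(k)})^2+\sum_{ik\in E_0}(\sigma_i^2+\sigma_k^2).$$

A scheme orders the unknowns as follows. Traverse the forest depth first. On entering cell $i$, list $u_i$ and then the unmatched vertices of the cell. On leaving it, list $v_i$. All descendants of $i$ then lie between the two adjacent vertices $u_i$ and $v_i$. Put

$$\psi_i=x_{u_i}\wedge x_{v_i}=\tfrac12\,\xi_i\wedge\sigma_i,\qquad\zeta_i=\xi_i-\sum_{k\in p^{-1}(i)}\xi_k .$$

**Lemma 10.** *In this ordering the following identities hold.*

*(a) $\operatorname{sk}(\xi_i^2)=\psi_i$ and $\operatorname{sk}(\sigma_i^2)=-\psi_i$.*

*(b) $\operatorname{sk}(\eta_t^2)=\psi_i+\xi_i\wedge\eta_t$, if $t$ is an unmatched vertex of cell $i$.*

*(c) $\operatorname{sk}((\sigma_i-\sigma_k)^2)=\psi_i-\psi_k+\xi_i\wedge(\sigma_k-\sigma_i)$, if $i$ is a proper ancestor of $k$.*

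*(d) $\operatorname{sk}((\sigma_i-\sigma_k)^2)=-\psi_i-\psi_k+(\sigma_k-\sigma_i)\wedge\sigma_k$, if $i,k$ are incomparable and $k$ is earlier.*

*(e) With $k,k'$ ranging over $p^{-1}(i)$,*

$$\operatorname{sk}(\zeta_i^2)=\psi_i-\sum_k\psi_k+\sum_k\xi_k\wedge(\sigma_k-\sigma_i)+\sum_{k\text{ later than }k'}\xi_k\wedge\xi_{k'} .$$

*Proof.* Part (a) is immediate from Definition 7. In the other four cases that definition gives, respectively,

$$-\psi_i+2\,\xi_i\wedge x_t,\qquad-\psi_i-\psi_k+\xi_i\wedge\sigma_k,\qquad-\psi_i-\psi_k-\sigma_i\wedge\sigma_k,$$

$$\psi_i+\sum_k\psi_k-\sum_k\xi_k\wedge\sigma_i+\sum_{k\text{ later than }k'}\xi_k\wedge\xi_{k'} .$$

Now use $\xi_j\wedge\sigma_j=2\psi_j$ and $\sigma_k\wedge\sigma_k=0$. ∎

The terms $\psi_i$ are the expensive ones in Theorem 8, because $\sigma_i$ is not a difference and is large on slowly varying vectors. Identity (e) trades several such terms for one. The following algorithm uses it to cancel $\psi_k$ whenever $p(k)$ is defined.

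**Algorithm 1** (choice of the ordering and of $\Omega_1,\Omega_2,\phi$)

- Take a scheme and a number $\Gamma\ge\max_ih_i^2$. Order the unknowns as above, and put $\beta=4d^2+2d+5$.
- Apply Lemma 10(a)–(d) to each square in $\mathcal E+\mathcal R/\Gamma$. Let $\gamma_k$ be the resulting total coefficient of $\psi_k$.
- Set

$$H_1=\mathcal E+\frac{\mathcal R}\Gamma+\beta\sum_ih_i\zeta_i^2+\sum_{k:\,p(k)\text{ defined}}(\beta-\gamma_k)\,\xi_k^2,\qquad H=2\chi(2d^2H_1+\Sigma).$$

- Let $M$ be the lower triangular matrix with $M+M^T=H$, and run (2) with the parameters (4).

**Theorem 11.** *Let $A$ be of type $(G,\chi)$. Suppose that $\Gamma\ge\max_i h_i^2$ and $\mathcal R\preceq\Gamma^2A$. Then Algorithm 1 has sweep number $N\lesssim\Gamma$. The number of nonzero entries in each row of $M$ is bounded in terms of $d$.*

*Proof.* Every square in $\mathcal E+\mathcal R/\Gamma$ has weight at most 1. A given cell occurs in at most $1+2d+2d^2$ squares of $\mathcal E$ and at most $4+2d^2$ squares of $\mathcal R$. Hence $|\gamma_k|\le\beta$, and all weights in $H_1$ are nonnegative. Each cell also occurs in at most two of the forms $\zeta_i$, each of which has at most eight variables. This proves the sparsity statement. With (7) it also gives

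$$\mathcal E+\mathcal R/\Gamma\preceq H_1\lesssim(\max_i h_i)\,\mathcal E+\mathcal R/\Gamma\lesssim\Gamma A .$$

By (7) again, $H\succeq2\chi(\mathcal L+\Sigma)\succeq2A$. So $M$ has positive diagonal, and $P=H-A\succeq H/2$ satisfies

$$A\preceq P\lesssim\Gamma A,\qquad H_1\preceq P .$$

We now expand $\operatorname{sk}(H_1)$ by Lemma 10. If $p(k)$ is defined, the coefficient of $\psi_k$ is

$$\gamma_k+\beta h_k-\beta h_{p(k)}+(\beta-\gamma_k)=0 .$$

Otherwise it is $\gamma_k+\beta h_k$. Therefore $\operatorname{sk}(H_1)=\sum_\mu f_\mu\wedge g_\mu$, with the following terms.

| $f_\mu$ | $g_\mu$ | range |
|---|---|---|
| $\xi_i$ | $\eta_t$ | $t$ unmatched, in cell $i$ |
| $\xi_i$ | $\sigma_k-\sigma_i$ | $ik\in E'$, $i$ an ancestor of $k$ |
| $\sigma_k-\sigma_i$ | $\sigma_k$ | $ik\in E_0$, $k$ earlier |
| $\xi_{p(k)}$ | $\Gamma^{-1}h_k^2(\sigma_k-\sigma_{p(k)})$ | $p(k)$ defined |
| $\xi_k$ | $\beta h_{p(k)}(\sigma_k-\sigma_{p(k)})$ | $p(k)$ defined |
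| $\xi_k$ | $\beta h_{p(k)}\xi_{k'}$ | $p(k)=p(k')$, $k$ later than $k'$ |
| $\xi_k$ | $\frac12(\gamma_k+\beta h_k)\sigma_k$ | $p(k)$ undefined |

Up to sign, each $f_\mu$ is one of the forms squared in $\mathcal E$, and each of these occurs boundedly often. So $\sum f_\mu^2\lesssim A$. Since $h_{p(k)}\le2h_k$ and $1\le h_k^2\le\Gamma$,

$$\sum_\mu g_\mu^2\lesssim\Gamma\mathcal E+\mathcal R\preceq\Gamma H_1\preceq\Gamma P .$$

Define $Y$ by $y^TYy'=4\chi d^2\sum_\mu f_\mu(y)g_\mu(y')$. Then $M-M^T=Y-Y^T$. By the Cauchy–Schwarz inequality, Theorem 8 applies with $\Lambda\lesssim\Gamma$. ∎

In the next theorem we construct a scheme of small cost. The forest is a variant of nested dissection [8]. The first step uses the level set argument from the discrete Cheeger inequality [5]. Put

$$\ell(r)=1\quad\text{if }\nu>0,\qquad\ell(r)=(\log_22r)^2\quad\text{if }\nu=0 .$$

**Theorem 12.** *Let $G$ be as in Definition 4 and $(K,\nu)$-separable. Let $r$ be an integer with $1\le r\le|\mathcal I|$. There is a scheme with $\max_i h_i\le1+2\log_22r$ and*

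$$\mathcal R\lesssim K\ell(r)^2\Big(r^{1+\nu}\mathcal D+r^{\nu-1}\sum_i\sigma_i^2\Big). \tag{8}$$

*Proof.* The graph $G'$ is $(K',\nu)$-separable with $K'\lesssim K$. To see this, take $k$ cells, apply Lemma 3 to their union with size bound $k/2$, and delete the cells that meet $X$. From now on we work in $G'$.

*Step 1: cutting $G'$ into small components.* Let $C$ be a smallest set of edges whose deletion leaves components with at most $r$ cells. For $W\subset\mathcal I$, let $C(W)$ be the set of edges of $C$ with at least one end in $W$. Let $\partial W$ be the set of edges of $G'$ with exactly one end in $W$.

Take $X\subset W$ from Lemma 3, and replace $C(W)$ by $\partial W$ together with all edges that meet $X$. The components still have at most $r$ cells. By minimality,

$$|C(W)|\le|\partial W|+\epsilon|W|,\qquad\epsilon=2d^2c_\nu K'r^{\nu-1}.$$

Apply this to $W=\{i:\sigma_i^2>t\}$ and integrate over $t>0$:

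$$\sum_{ik\in C}\max\{\sigma_i^2,\sigma_k^2\}\le\sum_{ik\in E'}|\sigma_i^2-\sigma_k^2|+\epsilon\sum_i\sigma_i^2 .$$

Since $2|\sigma_i^2-\sigma_k^2|\le r(\sigma_i-\sigma_k)^2+r^{-1}(\sigma_i+\sigma_k)^2$, we obtain

$$\sum_{ik\in C}(\sigma_i^2+\sigma_k^2)\lesssim r\mathcal D+Kr^{\nu-1}\sum_i\sigma_i^2. \tag{9}$$

*Step 2: packets.* A *tour* of a connected graph is the closed walk around one of its spanning trees. It uses each edge at most twice. A *packet* consists of a walk in $G'$ and a nonempty list of disjoint connected sets, its *members*. Each member is marked at one position where the walk meets it, and the list follows the order of the marks. The *territory* of the packet is the connected subgraph formed by the walk and the subgraphs induced by the members.

Take a tour of $G'$, and mark each component of $G'-C$ at the first visit. Give a position weight $1+|W|$ if a component $W$ is marked there, and weight 1 otherwise. Each weight is at most $2r$ and the total is at least $r$. We can therefore cut the positions greedily into consecutive blocks of weight between $r$ and $4r$.

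The blocks that contain a mark are the packets of depth 0. Their territories have at most $4r$ cells. For each of them, the cells at its positions together with the cells of its members form a multiset of cardinality at least $r$. Each cell occurs at most $2d^2+2$ times in all these multisets together.

*Step 3: recursion.* Consider a packet whose members have total size $T$. Let $W$ be a largest member and put $m=|W|$. Choose a subset of $W$ with exactly $\min\{m,\lfloor K'm^\nu\rfloor\}$ cells whose deletion leaves components of size at most $m/2$. Call this subset the *bag* of the packet.

Remove $W$ from the list, and take the longest initial part of the remaining list with total size at most $T/2$. The final part also has total size at most $T/2$. Indeed, if it is nonempty, the initial part has size greater than $T/2-m$. Cut the walk between the two parts.

The *children* of the packet are the nonempty ones among the following:

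- the initial part, with its portion of the walk;
- the final part, with its portion of the walk;
- the components of $W$ minus the bag, marked at their first visits on a tour of $G'[W]$.

The territory of a child lies in that of its parent, and its bag is no larger than the parent's bag. The product $Tm$ is at most $4r^2$ at depth 0 and is at least halved at each step. So at depth $j$ we have $m\le2r\,2^{-j/2}$. Consequently $j\le2\log_22r$, and a bag of depth $j$ has at most

$$b_j=K'(2r)^\nu2^{-\nu j/2}$$

cells.

The members of all packets of a given depth are disjoint. The walks of depth $j$ are non-overlapping portions of the first tour and of the tours of sets $W$ chosen at depths $0,\dots,j-1$. Hence each edge lies in at most $2j+3$ territories of depth $j$.

*Step 4: the scheme.* Every cell lies in exactly one bag. Arrange each bag as a chain, and hang the chains of its children below its last cell. This is the forest.

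Two adjacent cells in one component of $G'-C$ stay in a common member until one of them enters a bag. They are therefore comparable. So $E_0\subset C$, and (9) bounds the second sum in $\mathcal R$.

Let $p$ send the $t$-th cell of each bag of positive depth to the $t$-th cell of the parent bag. Let $J_t$ be the greatest depth of a bag with at least $t$ cells. Give the $t$-th cell of a bag of depth $j$ the value $h=J_t+1-j$. Both conditions of Definition 9 hold, and $h\le1+2\log_22r$.

Let $\Theta_j$ be the largest value of $\sum h_k^2$ over a bag of depth $j$. If $\nu=0$, then $\Theta_j\lesssim K(\log_22r)^2$. If $\nu>0$, then $t\le b_{J_t}$ gives $J_t\le\frac2\nu\log_2(b_0/t)$. Thus $h^2\lesssim(b_0/t)^{1/2}$ for a $t$-th cell, and

$$\Theta_j\lesssim\sum_{t\le b_j}(b_0/t)^{1/2}\le2\sqrt{b_0b_j}\lesssim Kr^\nu2^{-\nu j/4}.$$

In both cases

$$\sum_j(j+1)\Theta_j\lesssim K\ell(r)^2r^\nu. \tag{10}$$

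*Step 5: the cost.* For a territory $Z$, let $\mathcal D_Z$ be the part of $\mathcal D$ that comes from its edges. Any two cells $i,k$ of $Z$ satisfy $(\sigma_i-\sigma_k)^2\le4r\mathcal D_Z$.

If $k$ lies in a bag of depth $j\ge1$, then $k$ and $p(k)$ both lie in the territory of the parent packet. The bags of depth $j$ therefore contribute at most $3\Theta_j\cdot4r(2j+1)\mathcal D$ to the first sum in $\mathcal R$.

If $k$ lies in a bag of depth 0 with territory $Z$, then

$$\sigma_k^2\le\frac2r\sum\sigma_i^2+8r\mathcal D_Z,$$

where the sum is over the multiset from Step 2. These bags contribute $\lesssim\Theta_0\big(r^{-1}\sum_i\sigma_i^2+r\mathcal D\big)$. Adding the contributions and using (9) and (10) gives (8). ∎

We can now prove the upper bound.

**Theorem 13.** *Let $A$ be of type $(G,\chi)$, where $G$ is $(K,\nu)$-separable, and put $R=\min\{n,\sqrt\kappa\}$. There are an ordering and parameters $\Omega_1,\Omega_2,\phi$, independent of $q$, with sweep number*

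$$N\lesssim\ell(R)\sqrt{K\kappa R^{\nu-1}} .$$

*In particular, if $\kappa\le n^2$, then*

$$N\lesssim\sqrt K\,\kappa^{(1+\nu)/4}\quad(\nu>0),\qquad N\lesssim\sqrt K\,\kappa^{1/4}\log^2\kappa\quad(\nu=0).$$

*For fixed $d$, one sweep costs one product with $A$ and $O(n)$ further operations.*

*Proof.* Apply Theorem 12 with $r=\min\{|\mathcal I|,\lfloor\sqrt\kappa\rfloor\}$, so that $R\lesssim r\le R$. We have $\mathcal D\lesssim A$, $\sum_i\sigma_i^2\preceq2\kappa A$ and $r^2\le\kappa$. Hence $\mathcal R\preceq\Gamma^2A$ for

$$\Gamma=c\,\ell(r)\sqrt{K\kappa r^{\nu-1}}$$

with a suitable $c\lesssim1$. Since $\Gamma\ge c\sqrt r$, we may also arrange that $\Gamma\ge(1+2\log_22r)^2$. Now apply Theorem 11, and carry out the sweep in the form (3). ∎

We turn to lower bounds. They allow a dense $\phi$ and do not assume that the iteration is a descent method.

**Theorem 14.** *Let $A$ be symmetric positive definite, and let $N$ be the sweep number of some ordering and parameters.*

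*(a) Let $X$ be an initial segment of the ordering, let $y\ne0$, and let $y^X$ be obtained from $y$ by setting the entries outside $X$ to zero. Then*

$$N\ge\frac{\|y^X\|_A}{18\,\|y\|_A}.$$

*(b) If $\phi=0$ and all $a_{ii}\ge1$, then $N\ge\sqrt\kappa/9$. This applies to every matrix of type $(G,\chi)$.*

*Proof.* Assume $N<\infty$ and put $\theta=e^{-1/(2N)}$. Then $(1-\theta)^{-1}\le1+2N\le3N$.

For any nonempty index set $X$, put $T_X=I-M_X^{-1}A_X$. Choose $q$ so that $z^*$ and $w^*$ are the indicator vectors of $X$ and of its complement. Fix $k$, and let the initial error be supported on $X$ and sufficiently small. By (3), each of the first $k$ sweeps keeps the error supported on $X$ and multiplies it by $T_X$. For such errors $F_k=\frac12\|z^{(k)}-z^*\|_A^2$. Hence

$$\|T_X^k\|_{A_X}\le2\theta^k\qquad\text{for all }X\text{ and }k. \tag{11}$$

For the full index set, $\sum_kT_X^k=A^{-1}M$. Therefore

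$$\|A^{-1}M\|_A\le6N. \tag{12}$$

(a) Put $g=My$. Since $M$ is lower triangular and $X$ is an initial segment, $g_X=M_Xy_X$. Thus $y_X=(I-T_X)A_X^{-1}g_X$. Furthermore,

$$\|A_X^{-1}g_X\|_{A_X}=\max\{g^Tv:\ \|v\|_A\le1,\ v\text{ supported on }X\}\le\|A^{-1}g\|_A .$$

By (11) and (12), $\|y^X\|_A\le3\cdot6N\|y\|_A$.

(b) For $X=\{i\}$, inequality (11) gives $|1-a_{ii}/m_{ii}|\le\theta$. Hence

$$m_{ii}-\tfrac12a_{ii}\ge\tfrac14(1-\theta)a_{ii}\ge\frac1{12N}.$$

As $\phi=0$, (12) gives, for all $y$,

$$6N\|y\|_A^2\ge y^TMy=\tfrac12\|y\|_A^2+\sum_i\big(m_{ii}-\tfrac12a_{ii}\big)y_i^2\ge\frac{\|y\|_2^2}{12N}.$$

So $72N^2\ge\kappa$. ∎

The *separation number* $K(G)$ is the largest value of $\operatorname{sep}$ on the induced subgraphs of $G$.

**Corollary 15.** *Let $G$ be any connected graph with $n\ge2$ vertices and degree at most $d$. Let $A=\mathcal L+\kappa^{-1}I$ with $\kappa\ge n^2$. Then*

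$$\frac1{18}\sqrt{\frac{K(G)\,\kappa}n}\ \le\ N_*(A)\ \le\ c_d\,(\log_2 2n)^2\sqrt{\frac{K(G)\,\kappa}n}.$$

*Proof.* The upper bound is Theorem 13 with $\nu=0$ and $K=K(G)$.

A separator of the largest component of a graph is a separator of the whole graph. So $K(G)=\operatorname{sep}(G[W])$ for some connected set $W$, and we may take $|W|\ge2$. Given an ordering, let $X$ be an initial segment containing exactly $\lfloor|W|/2\rfloor$ vertices of $W$.

The vertices of $W\setminus X$ with a neighbour in $W\cap X$ form a nonempty set. Deleting them from $G[W]$ leaves components of size at most $|W|/2$. Hence at least $K(G)$ edges leave $X$. For $y=(1,\dots,1)^T$ we get $\|y^X\|_A^2\ge K(G)$ and $\|y\|_A^2=n/\kappa$. Apply Theorem 14(a). ∎

**Corollary 16.** *Let $\mathcal G$ be a class of graphs of bounded degree that is closed under taking induced subgraphs and contains arbitrarily large connected graphs. Let $\nu(\mathcal G)$ be the infimum of all $\nu$ for which the members of $\mathcal G$ are $(K,\nu)$-separable with a common $K$. Fix $\chi\ge1$, and consider all matrices of type $(G,\chi)$ with $G\in\mathcal G$ and $\kappa\le n^2$. Over these matrices,*

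$$\inf\{t:\ N_*(A)=O(\kappa^t)\}=\frac{1+\nu(\mathcal G)}4 .$$

*In particular, the exponent $\frac12$ can be improved if and only if $\nu(\mathcal G)<1$.*

*Proof.* Theorem 13 shows that the infimum is at most the stated value.

Conversely, suppose that $N_*(A)=O(\kappa^t)$. Corollary 15 with $\kappa=n^2$ gives $1\le\operatorname{sep}(G)=O(n^{4t-1})$ for connected $G\in\mathcal G$. In particular $t\ge\frac14$. Passing to the largest component extends the upper bound on $\operatorname{sep}$ to all members of $\mathcal G$. Since the class is hereditary, $\nu(\mathcal G)\le4t-1$. ∎

The degree bound cannot be dropped. A star has $K(G)=1$, but in every ordering some initial segment is left by at least $(n-1)/2$ edges. For $A=\mathcal L+\kappa^{-1}I$, Theorem 14(a) then gives $N_*(A)\ge\sqrt\kappa/36$.

## 4. Examples

The estimates in this section follow from Section 3. We report no machine experiments.

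**Example 17.** Let $G$ be the $m\times m$ grid, $m\ge2$, with a path of $m^2$ further vertices attached at a corner. Let $A=\mathcal L+\Sigma$, where $\Sigma$ equals 1 at the far end of the path and 0 elsewhere. The graph is planar, its degree is at most 4, and $n=2m^2$.

Let $y$ equal 1 on the grid and $1-t/(m^2+1)$ at the $t$-th vertex of the path. Then $\|y\|_A^2=1/(m^2+1)$. It follows that $m^4\le\kappa\le n^2=4m^4$.

Given an ordering, let $X$ be an initial segment containing $\lfloor m^2/2\rfloor$ grid vertices. At least $m/3$ grid edges leave $X$. Indeed, if one row lies inside $X$ and another lies outside, then every column is cut. Otherwise $X$ or its complement contains no full row, and each of the at least $m/3$ rows that this set meets is cut. Thus $\|y^X\|_A^2\ge m/3$, and Theorems 13 and 14 give

$$\frac{m^{3/2}}{18\sqrt3}\le N_*(A)\le c\,m^{3/2}$$

with an absolute constant $c$. So the order $\kappa^{3/8}$ for planar graphs is exact, with no logarithmic factor. For GFP the sweep number is at least $m^2/9$, whatever the ordering and the relaxation matrix.

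**Example 18.** The first test family in [11] is built from the five-point matrix $Q$ of order $n=m^2$. This is $\mathcal L+\Sigma$ for the grid, and $\kappa$ is of order $m^2$. By Theorem 14(b), GFP has sweep number at least of order $m$. Theorem 13 gives a sparse $\phi$ with sweep number $O(m^{3/4})$. This bound uses only planarity and bounded degree, and we do not claim that it is best for this particular matrix.

Table 1 lists the exponents for three classes. The last row uses the existence of cubic expanders.

**Table 1.** Best exponent of $\kappa$ in the sweep number, for $\kappa\le n^2$.

| Graphs of degree at most 4 | $\nu(\mathcal G)$ | GFP ($\phi=0$) | MGFP (best $\phi$) |
|---|---|---|---|
| forests | $0$ | at least $1/2$ | $1/4$ |
| planar graphs | $1/2$ | at least $1/2$ | $3/8$ |
| all graphs | $1$ | at least $1/2$ | $1/2$ |

## 5. Conclusion

For symmetric matrices of Laplacian type on graphs of bounded degree, the free matrix $\phi$ and a suitable ordering can lower the exponent in the number of sweeps, while the splitting stays sparse and stationary. On a hereditary class with separator exponent $\nu$ and arbitrarily large connected members, and for $\kappa\le n^2$, the best exponent in a uniform convergence estimate is $(1+\nu)/4$. Without $\phi$ it is never below $1/2$.

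The constants in our construction are large, and the cost of finding the parameters has not been counted. The results describe what iteration (2) can achieve, and they are not a claim of practical superiority over multigrid or other methods. We leave open the logarithmic gap for $\nu=0$ and the case of nonsymmetric matrices.
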